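# A Direct Proof For The Adaptive Bayes Test Of Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the consistency and the adaptive separation rate of the Bayesian test for monotonicity of Salomond (2013). It rests on one identity for the Gaussian likelihood and one union bound, and uses no auxiliary tests, entropy bounds or theory of misspecified models. The conditions on the prior and the rate are the original ones. The original statement is not true as printed: it needs a bound on the regression function, a lower bound on the threshold under the null and, for geometric priors, a constant that depends on the smoothness. We prove the theorem with these three amendments and show by counterexamples that none can be dropped.

**Keywords:** Bayesian nonparametrics, Monotone regression, Random histograms, Separation rate.

## 1 Introduction

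Monotonicity is often imposed when a regression function is estimated, and one would like to check it on the data first. Suppose that we observe

$$Y_i=f_0(i/n)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,\sigma_0^2),\qquad i=1,\dots,n,$$

with $\sigma_0>0$ unknown. Writing $\mathcal F$ for the set of non increasing functions on $[0,1]$, the hypotheses are

$$H_0: f_0\in\mathcal F\quad\text{and}\quad H_1: f_0\notin\mathcal F .$$

Frequentist tests were given by Ghosal et al. (2000) and Baraud et al. (2005), among others. Salomond (2013) puts a prior on step functions and rejects $H_0$ when the posterior gives enough mass to those that rise by more than a threshold. His Theorem 1 states that this test is consistent and detects $\alpha$-Hölder alternatives at the rate $(n/\log n)^{-\alpha/(2\alpha+1)}$. That theorem is the subject of this paper.

### 1.1 The approach through tests

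The original proof has three parts. A contraction rate is derived from Ghosal and van der Vaart (2007), using three families of tests because the variance is unknown. The step heights are then controlled in each misspecified submodel with further tests, following Kleijn and van der Vaart (2006). Finally the number of steps is bounded through the tail of its prior.

The published version (Salomond, 2018, Theorem 4) has a different statement. It assumes bounded regression functions and bounded prior densities, keeps $\alpha$ away from $0$, measures separation in the supremum norm, and loses a factor $\sqrt{\log n}$ for geometric priors. Chakraborty and Ghosal (2020, Theorem 4.2) study a related test based on the Hellinger distance. They take Gaussian heights, a Poisson number of steps and a bounded variance, and also rely on the general theory of posterior contraction.

### 1.2 A direct approach

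We take the parts in another order. Given the number of steps and the variance, the heights are independent under the posterior, so a one dimensional estimate confines them to a small box. In a large model this box has very little *prior* mass. This bounds the number of steps, with no logarithmic loss for geometric priors. The contraction rate comes last and is read off the likelihood.

The ingredients have precedents. Discarding sets of small prior mass is classical, see Ghosal and van der Vaart (2007, Lemma 1), and Ghosal et al. (2008) exclude large models through the prior mass of small balls. Castillo et al. (2015) and Gao et al. (2020) bound Gaussian likelihood ratios directly instead of building tests. The papers of Section 1.1 use the independence of the heights for conjugate priors, and the two deterministic inequalities (4) below come from Salomond (2013). Everything we use is proved here.

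Section 2 states the theorem, Section 3 explains why the amendments are needed, and Section 4 contains some remarks. The whole proof of the theorem is in Appendices A and B. Appendix C concerns only the counterexamples.

## 2 The test and its properties

### 2.1 The decision rule

For $k\ge1$ let $I_j=[(j-1)/k,j/k)$, $j=1,\dots,k$, with the last interval closed, and let $f_{\omega,k}=\sum_j\omega_j\mathbb I_{I_j}$. The prior has density

$$\pi(\omega,\sigma,k)=\pi_k(k)\,\pi_\sigma(\sigma)\prod_{j=1}^k g(\omega_j)$$

and satisfies the conditions of Salomond (2013).

**C1** The densities $g$ and $\pi_\sigma$ are continuous and positive, on $\mathbb R$ and $(0,\infty)$ respectively.

**C2** For some $C_d,C_u>0$ and all $k\ge2$, we have $e^{-C_dkL_k}\le\pi_k(k)\le e^{-C_ukL_k}$, where either $L_k=\log k$ or $L_k=1$.

Given $M_0>0$ and $\gamma\in(0,1)$, the test is

$$\delta_n^\pi=\mathbb I\left\{\pi\big(H(\omega,k)>\tau_n^k\mid Y^n\big)>\gamma\right\},\qquad H(\omega,k)=\max_{i\le j}(\omega_j-\omega_i),\qquad \tau_n^k=M_0\sqrt{\frac{k\log n}{n}} .$$

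### 2.2 Main result

Let $\mathcal H(\alpha,L)$ be the set of functions with $|f(x)-f(y)|\le L|x-y|^\alpha$ on $[0,1]$, and put

$$d_n^2(f,h)=\frac1n\sum_{i=1}^n\big(f(i/n)-h(i/n)\big)^2,\qquad \eta_n(\alpha)=(n/\log n)^{-\alpha/(2\alpha+1)} .$$

Salomond also writes $d_n$ with the grid shifted by $1/n$. On $\mathcal H(\alpha,L)$ this changes $d_n(f,\mathcal F)$ by at most $Ln^{-\alpha}=o(\eta_n(\alpha))$, so either convention may be used.

**Theorem 1** *Assume **C1** and **C2**, and fix $\sigma_0,K,L>0$. If $M_0>8\sigma_0$, then*

$$\sup_{f\in\mathcal F,\ \|f\|_\infty\le K}\mathrm E_f^n(\delta_n^\pi)=o(1).\tag{1}$$

*For every $M_0>0$ there is a constant $M$, depending only on $M_0,L,\sigma_0,C_d,C_u$, such that for all $\alpha\in(0,1]$*

$$\sup_{f\in\mathcal H(\alpha,L),\ \|f\|_\infty\le K,\ d_n(f,\mathcal F)>\rho_n}\mathrm E_f^n(1-\delta_n^\pi)=o(1),\tag{2}$$

*where $\rho_n=M\eta_n(\alpha)$ if $L_k=\log k$, and $\rho_n=M\alpha^{-1/2}\eta_n(\alpha)$ if $L_k=1$.*

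Neither the test nor $M$ depends on $K$. Since monotone and Hölder functions on $[0,1]$ are bounded, $K$ limits only the range of uniformity. The densities $g$ and $\pi_\sigma$ may be unbounded and may have arbitrary tails.

The proof exhibits a set that carries almost all the posterior mass. On it the heights are within about $4\sigma_0\sqrt{k\log n/n}$ of the bin averages of $f_0$, which gives (1). For Hölder functions both $\tau_n^k$ and $d_n(f_{\omega,k},f_0)$ are $O(\eta_n(\alpha))$ on that set, which gives (2).

## 3 Counterexamples

The statement in Salomond (2013) has no bound $K$, allows every $M_0>0$ in (1), and has no factor $\alpha^{-1/2}$. Parts (a) to (c) below show that it fails on each count. Part (d) shows that the supremum distance cannot replace $d_n$ in (2).

**Proposition 1** *Let $\sigma_0=1$. Take $g$ standard Gaussian, $\sigma^2\sim IG(1,1)$ and $\pi_k(k)=p(1-p)^{k-1}$ with $0<p<1$, so that **C1** and **C2** hold with $L_k=1$.*

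*(a) Remove the bound $K$ and let $M_0>0$. For all large $n$, the supremum in (1) equals $1$ if $p<(1-\gamma)/2$, and the supremum in (2) equals $1$ if $p>1-\gamma$.*

*(b) If $M_0\le1/2$, then $\mathrm E^n_{f}(\delta_n^\pi)\to1$ for the non increasing function $f(x)=(1/2-x)_+$.*

*(c) If $M_0>8$, there is $c>0$ with the following property. For every small enough $\alpha$ and all large $n$ there are $f_n\in\mathcal H(\alpha,1)$ with $\|f_n\|_\infty\le1$ and $d_n(f_n,\mathcal F)\ge c\,\alpha^{-1/2}\eta_n(\alpha)$, such that $\mathrm E^n_{f_n}(\delta_n^\pi)\to0$.*

*(d) If $M_0>8$, then $\mathrm E^n_{f_n}(\delta_n^\pi)\to0$ for $f_n(x)=(n^{-0.3}-|x-1/2|)_+$. This function lies in $\mathcal H(1,1)$, at supremum distance at least $n^{-0.3}/2$ from $\mathcal F$.*

In particular $\alpha^{-1/2}$ is the exact order of the constant for this prior when $M_0>8$.

## 4 Discussion

The condition on $M_0$ involves the unknown $\sigma_0$. It can be avoided by using the threshold $9\sigma\sqrt{k\log n/n}$, with $\sigma$ drawn from the posterior together with $(\omega,k)$. On the set of Lemma 1 below we have $8.1\sigma_0\le9\sigma\le9.9\sigma_0$, so the same proof gives (1) and (2) for this test, whatever $\sigma_0$ is.

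We have not tried to optimize the constant $8$. Whether (1) holds for $1/2<M_0/\sigma_0\le8$ is not decided here.

## References

Baraud, Y., Huet, S., and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.*, 33(1):214–257.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.*, 43(5):1986–2018.

Chakraborty, M. and Ghosal, S. (2020). Convergence rates for Bayesian estimation and testing in monotone regression. arXiv:2008.01244.

Gao, C., van der Vaart, A. W., and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *Ann. Statist.*, 48(5). arXiv:1506.02174.

Ghosal, S., Lember, J., and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89.

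Ghosal, S., Sen, A., and van der Vaart, A. W. (2000). Testing monotonicity of regression. *Ann. Statist.*, 28(4):1054–1082.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for non-i.i.d. observations. *Ann. Statist.*, 35(1):192–223.

Kleijn, B. J. K. and van der Vaart, A. W. (2006). Misspecification in infinite-dimensional Bayesian statistics. *Ann. Statist.*, 34(2):837–877.

Salomond, J.-B. (2013). Adaptive Bayes test for monotonicity. arXiv:1303.6466, version of March 2013.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.*, 13(2):461–484.

## A Proof of Theorem 1

Dividing the data, the parameters and $M_0,K,L$ by $\sigma_0$ preserves the test and the conditions, so we take $\sigma_0=1$. Write $\ell=\log n$. We identify a function with the vector of its values at the design points, and $\|\cdot\|$ is the Euclidean norm, so that $\|f-h\|^2=nd_n^2(f,h)$.

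The number $n_j$ of design points in $I_j$ satisfies $|n_j-n/k|\le1$. For $k\le n/2$, let $\omega_j^0$ and $\bar Y_j$ be the averages of $f_0$ and of the data over these points. Then $f_{\omega^0,k}$ is the orthogonal projection of $f_0$ on the step functions with $k$ bins.

**Lemma 1** *Fix $K,B>0$, $\beta\in(0,1)$ and integers $m=m_n$ with $2\le m\le n^{1-\beta}$ for large $n$. Put*

$$A=C_d+2B+18,\qquad \lambda=\beta/3,\qquad k_n=2Am/\lambda .$$

*If $L_k=\log k$ and $m\ge n^{1/4}$, one may take $\lambda=\min(1,C_u/4)$ instead. Let $S_n$ be the set of $(\omega,\sigma,k)$ such that*

$$k\le k_n,\qquad|\sigma-1|\le\tfrac1{10},\qquad|\omega_j-\omega_j^0|\le4\sqrt{\ell/n_j}\ \text{ for all }j,\qquad d_n(f_{\omega,k},f_0)\le7\sqrt{k_n\ell/n}.$$

*Then $\mathrm E^n_{f_0}\pi(S_n^c\mid Y^n)\to0$, uniformly over all $f_0$ with*

$$\|f_0\|_\infty\le K,\qquad\|f_0-f_{\omega^0,m}\|^2\le Bm\ell .\tag{3}$$

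The lemma is proved in Appendix B. By Markov's inequality, it is enough to show that $H\le\tau_n^k$ throughout $S_n$ under the null, and that $H>\tau_n^k$ throughout $S_n$ under the alternative. We use

$$d_n(f_{\omega,k},\mathcal F)\le H(\omega,k)\le H(\omega^0,k)+2\max_j|\omega_j-\omega_j^0| .\tag{4}$$

The left inequality holds because $\min_{i\le j}\omega_i$ is non increasing in $j$ and within $H(\omega,k)$ of $\omega_j$. The right one is the triangle inequality. Since $k_n=o(n)$, it gives

$$H(\omega,k)\le H(\omega^0,k)+(8+o(1))\sqrt{k\ell/n}\quad\text{uniformly on }S_n.\tag{5}$$

**Under $H_0$** Take $m=\lceil\sqrt n\,\rceil$ and $\beta=1/3$. The oscillations of $f_0$ on the $m$ bins add up to at most $2K$, so

$$\|f_0-f_{\omega^0,m}\|^2\le(2n/m)(2K)^2\le 8K^2m .$$

Thus (3) holds with $B=1$ for large $n$. The bin averages of $f_0$ are non increasing, so $H(\omega^0,k)=0$. If $M_0>8$, then (5) gives $H\le\tau_n^k$ on $S_n$ for large $n$. This proves (1).

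**Under $H_1$** Take $m=\lceil(n/\ell)^{1/(2\alpha+1)}\rceil$ and $\beta=\alpha/2$, so that $n^{1/4}\le m\le n^{1-\beta}$ for large $n$. For $f_0\in\mathcal H(\alpha,L)$,

$$\|f_0-f_{\omega^0,m}\|^2\le nL^2m^{-2\alpha}\le L^2m\ell ,$$

so (3) holds with $B=L^2$. On $S_n$, by (4),

$$H(\omega,k)-\tau_n^k\ \ge\ d_n(f_0,\mathcal F)-(7+M_0)\sqrt{k_n\ell/n}\ \ge\ d_n(f_0,\mathcal F)-2(7+M_0)\sqrt{A/\lambda}\;\eta_n(\alpha).$$

Here $\lambda=\min(1,C_u/4)$ if $L_k=\log k$, and $\lambda=\alpha/6$ if $L_k=1$. As $A$ depends on neither $\alpha$ nor $K$, this proves (2). ∎

## B Proof of Lemma 1

All bounds below hold for large $n$, uniformly over the functions satisfying (3). The letter $c$ denotes positive constants that do not depend on $n$ or $f_0$.

### B.1 The likelihood

For $k\le n/2$, let $P_k$ be the orthogonal projection on the span of $f_0$ and the $k$ bin indicators. This span has an orthonormal basis made of the vectors $\mathbb I_{I_j}/\sqrt{n_j}$ and at most one more. Let $\hat\sigma^2=\|\epsilon\|^2/n$, and let $\Omega_n$ be the event that

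$$|\hat\sigma-1|\le n^{-1/4}\quad\text{and}\quad|\langle\epsilon,e\rangle|\le2\sqrt\ell\ \text{ for every vector }e\text{ of these bases}.$$

There are at most $n^2$ such vectors. Chebyshev's inequality and the Gaussian tail bound give $P(\Omega_n^c)\le2n^{-1/2}+\ell^{-1/2}\to0$.

Write $p_{f,\sigma}$ for the density of $Y^n$, and put

$$\Lambda=\frac{p_{f_{\omega,k},\sigma}(Y^n)}{p_{f_0,\hat\sigma}(Y^n)},\qquad h=f_{\omega,k}-f_0,\qquad u=\frac{\hat\sigma^2}{\sigma^2}.$$

The posterior is proportional to $\Lambda\,d\pi$. Since $\hat\sigma$ maximizes $\sigma\mapsto p_{f_0,\sigma}(Y^n)$, we have $\Lambda\le p_{f_{\omega,k},\sigma}/p_{f_0,1}$, and so $\mathrm E\Lambda\le1$. Expanding $\|\epsilon-h\|^2$ gives

$$-2\log\Lambda=n\varphi(u)+\frac{\|h\|^2-2\langle\epsilon,h\rangle}{\sigma^2},\qquad\varphi(u)=u-1-\log u\ge0 .\tag{6}$$

For $k\le n/2$ we have $h=P_kh$, hence

$$2|\langle\epsilon,h\rangle|\le\tfrac12\|h\|^2+2\|P_k\epsilon\|^2,\qquad\text{and}\qquad2\|P_k\epsilon\|^2\le16k\ell\ \text{ on }\Omega_n.\tag{7}$$

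On $\Omega_n$, consider the parameters with $k=m$, $|\sigma-\hat\sigma|\le n^{-1/2}$ and $\max_j|\omega_j-\omega_j^0|\le n^{-1/2}$. By **C1** and **C2** their prior mass is at least

$$e^{-C_dm\ell}(cn^{-1/2})^{m+1}\ge e^{-(C_d+1)m\ell}.$$

They satisfy $n\varphi(u)=O(1)$, $\sigma^2\ge1/2$ and $\|h\|^2\le Bm\ell+1$. So (6) and (7) give $-\log\Lambda\le(2B+17)m\ell$ for them, and therefore

$$\int\Lambda\,d\pi\ge e^{-r}\ \text{ on }\Omega_n,\qquad\text{where }r=Am\ell\to\infty .$$

Call a non random set $S$ *negligible* if $\mathrm E\,\pi(S\mid Y^n)\to0$. We have shown that

$$\mathrm E\,\pi(S\mid Y^n)\le P(\Omega_n^c)+e^r\,\mathrm E\Big(\mathbb I_{\Omega_n}\int_S\Lambda\,d\pi\Big).$$

By Fubini's theorem and $\mathrm E\Lambda\le1$, the set $S$ is thus negligible in either of two cases:

- **(P)** $\pi(S)=O(e^{-2r})$;
- **(L)** on $\Omega_n$, we have $-2\log\Lambda\ge4r$ throughout $S$.

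### B.2 Five negligible sets

We remove five sets in turn, each from what the earlier steps have left.

**Step 1: $k>\bar k:=2r/C_u$.** The prior mass is at most $\sum_{k>\bar k}e^{-C_uk}$, so (P) applies. From now on $k\le\bar k=O(n^{1-\beta}\ell)$. In particular $k\ell=o(n)$ and $\sqrt{\ell/n_j}=O(n^{-\beta/2}\ell)$.

**Step 2: $|\sigma-1|>1/10$.** On $\Omega_n$ we then have $|u-1|\ge1/10$, and in that range $\varphi(u)\ge c(1+u)$. Also $\sigma^{-2}\le2u$. By (6) and (7),

$$-2\log\Lambda\ge cn(1+u)-32u\bar k\ell\ge cn\ge4r,$$

so (L) applies.

**Step 3: $|\omega_j-\omega_j^0|>4\sqrt{\ell/n_j}$ for some $j$.** On $\Omega_n$ we have $|\bar Y_j-\omega_j^0|\le2\sqrt{\ell/n_j}\le1$, so such a $j$ satisfies $|\omega_j-\bar Y_j|>2\sqrt{\ell/n_j}$. Given $(k,\sigma,Y^n)$, the density of $\omega_j$ is proportional to

$$g(w)\exp\{-n_j(w-\bar Y_j)^2/(2\sigma^2)\}.$$

The integral of this function over $|w-\bar Y_j|\le n_j^{-1/2}$ is at least $cn_j^{-1/2}$, because $\sigma\ge0.9$ and $g$ is bounded below on $[-K-2,K+2]$. Its integral over $|w-\bar Y_j|>2\sqrt{\ell/n_j}$ is at most $n^{-2/\sigma^2}\le n^{-3/2}$, because $\int g=1$ and $\sigma\le1.1$. On $\Omega_n$ the conditional probability of the set is therefore at most

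$$c^{-1}n^{-3/2}\sum_j\sqrt{n_j}\le c^{-1}n^{-1/2}.$$

Averaging over $(k,\sigma)$ shows that the set is negligible.

**Step 4: $k>k_n$.** The vector $\omega$ now lies in a non random box with sides $O(n^{-\beta/2}\ell)$, contained in $[-K-1,K+1]^k$. As $g$ is bounded on $[-K-1,K+1]$, the prior mass left in model $k$ is at most $n^{-\beta k/3}$. If $L_k=\log k$ and $m\ge n^{1/4}$, it is also at most $\pi_k(k)\le n^{-C_uk/4}$, since $k>k_n\ge m$. For either choice of $\lambda$ the total mass is at most

$$\sum_{k>k_n}n^{-\lambda k}\le2n^{-\lambda k_n}=2e^{-2r},$$

so (P) applies.

**Step 5: $\|h\|^2>49k_n\ell$.** Now $k\le k_n$ and $\sigma\le1.1$. On $\Omega_n$, (6) and (7) give

$$-2\log\Lambda\ge\frac{(24.5-16)k_n\ell}{1.21}\ge2k_n\ell=\frac{4r}\lambda\ge4r,$$

so (L) applies.

What remains is contained in $S_n$. ∎

## C Proof of Proposition 1

The function $x\mapsto x$ is at $d_n$-distance at least $1/4$ from $\mathcal F$ when $n\ge2$. Indeed its empirical covariance with any non increasing function is non positive, and its empirical variance is $(1-n^{-2})/12\ge1/16$.

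### C.1 Proof of (a)

Fix $n$, $f$ and $\epsilon$, and let $Y=f+t+\epsilon$ for a constant $t$. Integrating out $\sigma$, the posterior of $(\omega,k)$ has a density with respect to the prior proportional to

$$W_t=\left(\frac{2+\|Y\|^2}{2+\|Y-f_{\omega,k}\|^2}\right)^{1+n/2}\le\big(2+\|f_{\omega,k}\|^2\big)^{1+n/2}.$$

The bound is integrable, since each coordinate of $f_{\omega,k}$ is standard Gaussian under the prior. As $t\to\infty$ we have $W_t\to1$, so $\pi(H>\tau_n^k\mid Y)$ tends to the prior probability $q_n=\pi(H>\tau_n^k)$. Moreover

$$\lim_n q_n=\pi(H>0)=1-\sum_{k\ge1}\frac{p(1-p)^{k-1}}{k!}\in[1-2p,\,1-p].$$

If $p<(1-\gamma)/2$, then $q_n>\gamma$ for large $n$, and the rejection probability at the constant function $t$ tends to $1$ as $t\to\infty$. If $p>1-\gamma$, then $q_n<\gamma$ for large $n$, and the rejection probability at $x\mapsto Lx+t$ tends to $0$. The latter function is in $\mathcal H(\alpha,L)$ and at distance at least $L/4$ from $\mathcal F$. ∎

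### C.2 Proof of (b)

Apply Lemma 1 with $m=\lceil(n/\ell)^{1/3}\rceil$. Each bin inside $[0,1/2]$ contributes at least $n_j(n_j^2-1)/(12n^2)$ to $\|h\|^2$. Hence $d_n(f_{\omega,k},f)\ge c/k$ for $2\le k\le k_n$, and the case $k=1$ follows from $k=2$. On $S_n$ this forces $k\ge n^{0.3}$.

Work on $\Omega_n$, condition on $(k,\sigma)$ with $n^{0.3}\le k\le k_n$ and $|\sigma-1|\le1/10$, and put $s=\sqrt{k\ell/n}$. The $\omega_j$ are independent Gaussian variables with means $\mu_j=n_j\bar Y_j/(n_j+\sigma^2)$ and variances $\sigma^2/(n_j+\sigma^2)\ge k/(2n)$.

For bins inside $[1/2,1]$ we have $|\mu_j|\le3s$. So any run of $61$ consecutive such bins contains two neighbours with $\mu_{j+1}-\mu_j\ge-s/10$. For this pair, $\omega_{j+1}-\omega_j>s/2\ge\tau_n^k$ with probability at least $1-\Phi(0.6\sqrt\ell)\ge n^{-0.2}$, where $\Phi$ is the standard Gaussian distribution function. There are at least $k/200$ disjoint runs, so the conditional probability of $H\le\tau_n^k$ is at most $\exp(-n^{0.1}/200)$. ∎

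### C.3 Proof of (c)

Let $T=10^{-4}/\alpha$, and let $m$ be the smallest even integer above $T(n/\ell)^{1/(2\alpha+1)}$. Put

$$f_n(x)=bx+a\sin(\pi mx),\qquad a=\frac{m^{-\alpha}}8,\qquad b=\frac{M_0-8}{10}\sqrt{\frac{m\ell}n}.$$

Fix $\alpha$ so small that $T\ge1$ and $(M_0-8)\sqrt T\ge10$. Then $a\le\eta_n(\alpha)/8\le b/8$. For large $n$ we have $f_n\in\mathcal H(\alpha,1)$, $\|f_n\|_\infty\le1$ and

$$d_n(f_n,\mathcal F)\ge b/4-a\ge b/8\ge(M_0-8)\sqrt T\,\eta_n(\alpha)/80,$$

which is the required separation.

Lemma 1 applies with this $m$, $B=1$ and $\beta=\alpha/2$. For $m/20\le k\le k_n$,

$$H(\omega^0,k)\le2b\le0.9(M_0-8)\sqrt{k\ell/n},$$

so (5) gives $H\le\tau_n^k$ on $S_n\cap\{k\ge m/20\}$. It remains to show that $S_n\cap\{k<m/20\}$ is negligible.

Put $N=na^2\sim T^{-1-2\alpha}m\ell/64$. Since $T^{2\alpha}\le e^{2\alpha T}=e^{0.0002}$, we have $N\ge100\,\alpha m\ell$ for large $n$, and in particular $m=o(N)$. By the Chernoff bound, $\max_{k\le m}\|P_k\epsilon\|^2\le4m$ outside an event of probability at most $m2^{(m+1)/2}e^{-m}\to0$. We assume this bound and $\Omega_n$, so that the term $2\|P_k\epsilon\|^2$ in (7) is $o(N)$ for $k\le m$.

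If $k<m/20$, then $f_{\omega,k}$ is constant on at least nine tenths of the $m/2$ periods of the sine. Each period contains $(2+o(1))n/m\to\infty$ design points. On it the sine has empirical variance $1/2+o(1)$, and $bx$ varies by $o(a)$. Thus $\|h\|^2\ge(0.45+o(1))N$. With $\sigma\le1.1$, (6) and (7) give $\Lambda\le e^{-0.09N}$.

Now take $k=m$, $|\sigma-\hat\sigma|\le n^{-1/2}$ and $\max_j|\omega_j-\omega_j^0|\le a/20$. These parameters have prior mass at least $e^{-\alpha m\ell-O(m)}\ge e^{-(0.01+o(1))N}$. Each bin is half a period, so

$$\|h\|^2\le\big(\tfrac12-\tfrac4{\pi^2}+\tfrac1{400}+o(1)\big)N\le0.1N,$$

and (6) and (7) give $\Lambda\ge e^{-(0.075+o(1))N}$. Hence $\int\Lambda\,d\pi\ge e^{-(0.085+o(1))N}$, and the posterior mass of $S_n\cap\{k<m/20\}$ tends to $0$. ∎

### C.4 Proof of (d)

The function $f_n$ is bounded by $n^{-0.3}$ and is non zero at no more than $3n^{0.7}$ design points. So $\|f_n\|^2\le3n^{0.1}$, and Lemma 1 applies with $m=\lceil n^{0.1}\rceil$. On $S_n$ we have $k=O(n^{0.1})$ and

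$$0\le\omega_j^0\le3n^{0.4}/n_j=O(kn^{-0.6})=o\big(\sqrt{k/n}\big).$$

By (5), $H\le\tau_n^k$ on $S_n$ for large $n$. ∎
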